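# A Short Proof of the MergeRUCB Regret Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A central question in online ranker evaluation is how the cost of finding the best of $K$ rankers grows with $K$. Zoghi, Whiteson and de Rijke answered it for their algorithm mergeRUCB with a high probability regret bound of order $K\log T$. We give a short, self-contained proof of their theorem, including its stage-dependent gaps and its constants. The length of a stage is read off from a single batch, comparisons are counted with a single inequality, and the only outside tool is the Azuma–Hoeffding inequality. We also repair a step of the original argument that fails for the default batch size.

**Keywords:** Dueling bandits; online evaluation; regret bounds

## 1. INTRODUCTION

When rankers are evaluated by interleaving their results, each comparison that involves a poor ranker has a cost for users. With many rankers, it is therefore important not to examine every pair. MergeRUCB [8] compares rankers only within small batches, and merges the batches whenever the number of rankers has halved.

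The original analysis imports a concentration lemma from [9], bounds the comparisons of a pair by a nested case analysis of confidence intervals, and then proceeds through batches and stages. This paper gives a more direct route. Its contributions are:

1. A proof of Theorem 1 of [8] in which one sum replaces the imported lemma and one inequality replaces the interval analysis (cf. §5.1–5.2).
2. A repair of the argument for the later stages. It is needed only for the sharper of the theorem's two bounds, and only for batch size four (cf. §5.3).
3. An extension of the other bound to runs in which the prescribed merge is impossible, so that the original algorithm is undefined (cf. §5.4).

## 2. PROBLEM SETTING

In the $K$-armed dueling bandit problem [7], two of the rankers $\rho_1,\dots,\rho_K$ are compared at each time-step. Ranker $\rho_i$ wins against $\rho_j$ with probability $p_{ij}=1-p_{ji}$, independently of the past. The *gap* of the pair is $\Delta_{ij}=|p_{ij}-\frac12|$, and $\Delta_{\min}$ is the smallest nonzero gap. We say that $\rho_i$ *beats* $\rho_j$ if $p_{ij}>\frac12$, and that it does so *by $\Delta$* if $p_{ij}\ge\frac12+\Delta$.

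We assume that $\rho_1$ is a *Condorcet winner*, i.e., it beats all other rankers. Comparing $\rho_i$ with $\rho_j$ incurs regret $(\Delta_{1i}+\Delta_{1j})/2$, and $R_T$ is the total regret of the first $T$ steps.

## 3. RELATED WORK

The closest work is the original proof [8]. Li et al. [4] reuse its pair lemma and its stage argument to obtain the $\Delta_{\min}$ form of the bound for MergeDTS. We know of no substantially different proof. Other methods have guarantees linear in $K$, for example those of Saha and Gaillard [5] and Wang and Ding [6], but these do not bound the regret of mergeRUCB.

Several of our ingredients are borrowed. The idea that a selected pair must have a wide confidence interval comes from [8, 9], and Lemma 3 condenses it. From [8] we also take the count $\frac23\cdot\frac34=\frac12$ for the first stage, the observation that the first merge disposes of uninformative batches, and the geometric sum over stages. Taking a union bound over sample counts, as in Lemma 4, is standard; see, e.g., [2].

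For later stages, [8] appeals to the same count as for the first, but that count does not carry over. In the notation of §4, take $K=240$ and $p=4$, and let the first stage end with 30, 9, 12 and 9 batches of sizes 1, 2, 3 and 4. The merge produces 30 batches, nine of them of size 5. Reducing the other $21=\frac23\cdot30+1$ batches to one ranker each leaves 66 rankers, whereas the second stage ends only at 60. Lemma 5 handles this situation.

## 4. METHOD

We recall the algorithm of [8]. Its parameters are $\alpha>\frac12$, $\delta\in(0,1)$ and a batch size $p$ with $4\le p\le K$. Let

$$C=C(\delta)=\left\lceil\left(\frac{(4\alpha-1)K^2}{(2\alpha-1)\delta}\right)^{\frac1{2\alpha-1}}\right\rceil .$$

If, before time $t$, ranker $\rho_i$ has won $W_{ij}$ of its $N_{ij}$ comparisons with $\rho_j$, set

$$U_{ij}=\frac{W_{ij}}{N_{ij}}+\sqrt{\frac{\alpha\ln(t+C)}{N_{ij}}}.$$

**Algorithm 1: mergeRUCB($\delta$).** Form $b_1=\lfloor K/p\rfloor$ batches of size $p$, adding any leftover rankers to the last one. Start in stage $S=1$. At time $t=1,2,\dots$, visit the batch $B$ with index $t\bmod b_S$, where $b_S$ is the current number of batches, and do the following.

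1. *Eliminate.* While $U_{kl}<\frac12$ for some distinct $\rho_k,\rho_l\in B$, remove $\rho_k$. We say that $\rho_l$ eliminates $\rho_k$.
2. *Compare.* Draw $\rho_c$ uniformly from $B$. Compare it with a ranker $\rho_d\in B\setminus\{\rho_c\}$ that maximizes $U_{dc}$.
3. *Merge.* If at most $K/2^S$ rankers remain in total, begin the next stage. Join the $i$-th smallest batch with the $i$-th largest, for each $i$, to form batches of between $p/2$ and $3p/2$ rankers.

Some details are left implicit in [8]. We put $U_{ij}=1$ when $N_{ij}=0$; any larger constant would also do. A *singleton*, i.e., a batch with one ranker, compares that ranker with itself and pays the regret. When $b_S$ is odd, the middle batch stays unpaired. The lower size limit is waived once there is only one batch.

Like [8], we take the size limits in step 3 as part of the algorithm's specification. They cannot always be met, and in that event the specification gives no way to continue. Until §5.4, we regard such a run as stopped and make no claim about its regret.

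We count only stages that begin with at least two rankers. Stage $S$ begins with at most $K_S:=K/2^{S-1}$ rankers, and $b_S=\lceil b_1/2^{S-1}\rceil$. Hence

$$b_S-1<K_S/p,\qquad b_S\le K_S/2,\qquad \sum_{S\ge2}K_S\le K. \tag{1}$$

The middle inequality follows from $K_S\ge2$ if $b_S=1$, and from $b_S\le2(b_S-1)$ otherwise.

## 5. PERFORMANCE GUARANTEES

Call a ranker *informative* if it beats some ranker, and *uninformative* otherwise. The assumptions of [8] are:

**A1.** Two distinct rankers have gap zero only if both are uninformative.

**A2.** There are at most $K/3$ uninformative rankers.

By A1, every informative ranker beats every uninformative one.

At the start of stage $S$, list the smallest nonzero gap of each batch that has one. Let $\widehat\Delta_S$ be the $\lceil 2b_S/3+1\rceil$-th largest entry of this list, or its smallest entry if the list is shorter than that. The index is rounded up because the count in [8] uses at least $2b_S/3+1$ batches. Listing a zero for each fully uninformative batch could only weaken the first bound below.

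**THEOREM 1** (Theorem 1 of [8]). *Assume A1 and A2. With probability at least $1-\delta$, mergeRUCB($\delta$) satisfies, for all $T\ge1$,*

$$R_T\le\frac{16\alpha pK\ln(T+C)\,\max_j\Delta_{1j}}{\min_S\widehat\Delta_S^2}\le\frac{8\alpha pK\ln(T+C)}{\Delta_{\min}^2}.$$

The second inequality is immediate from $\Delta_{1j}\le\frac12$ and $\widehat\Delta_S\ge\Delta_{\min}$. Table 1 gives the notation used to prove the first.

**Table 1: Notation for §5.**

| Symbol | Meaning |
|---|---|
| $\Delta$ | Either $\Delta_{\min}$ or $\min_S\widehat\Delta_S$ |
| $m$ | $4\alpha\ln(T+C)/\Delta^2$ |
| $\ell_S$ | Number of steps $t\le T$ in stage $S$ |
| $E$ | Event that $U_{ij}\ge p_{ij}$ for all $i\ne j$ at all times |

On $E$, a ranker can be eliminated only by one that beats it. Thus $\rho_1$ is never eliminated, and every elimination leaves an informative ranker in the batch, namely the eliminator.

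### 5.1 The length of a stage

Call a batch *easy* if, at the start of its stage, it contains an informative ranker and has no gap in $(0,\Delta)$. A *witness* for a stage is an easy batch that still has at least two rankers after every non-final step of the stage. Since batches are visited in rotation, one witness bounds the length of the whole stage.

**LEMMA 2.** *On $E$, if stage $S$ has a witness of initial size $q$, then*

$$\ell_S\le b_S\left(\tbinom q2(m+1)+1\right)\le\tfrac12\,b_S\,q^2(m+1).$$

This rests on a statement about single comparisons. Call a comparison of two distinct rankers *early* if they have been compared at most $m$ times before. Each pair has at most $m+1$ early comparisons.

**LEMMA 3.** *On $E$, the comparison of $\rho_c$ and $\rho_d$ at a time $t\le T$ is early if $\rho_c$ beats $\rho_d$ by $\Delta$, or if some current member of the batch beats $\rho_c$ by $\Delta$.*

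The probability of $E$ is controlled by the next lemma.

**LEMMA 4.** *Let $X_1,X_2,\ldots\in\{0,1\}$ satisfy $P(X_n=1\mid X_1,\dots,X_{n-1})\ge\mu$ for all $n$. With probability at least $1-\delta/K^2$,*

$$X_1+\dots+X_n\ge n\mu-\sqrt{\alpha n\ln(n+C)}\quad\text{for all }n.$$

PROOF OF LEMMA 4. For such variables, the Azuma–Hoeffding inequality [1, 3] states that $P(X_1+\dots+X_n\le n\mu-x)\le e^{-2x^2/n}$ for $x>0$. So the failure probability is at most

$$\sum_{n\ge1}(n+C)^{-2\alpha}\le\frac{C^{1-2\alpha}}{2\alpha-1}\le\frac{\delta}{K^2}.\qquad\square$$

Draw the outcomes of each pair's comparisons in advance, and apply Lemma 4 to the wins of $\rho_i$ over $\rho_j$ for each $i\neq j$. Since $N_{ij}\le t$, the event $E$ fails with probability at most $K(K-1)\delta/K^2$. This event involves neither $T$ nor $\Delta$, so both may be chosen after the run.

PROOF OF LEMMA 3. Assume $N_{cd}\ge1$. Both rankers survived step 1, so $U_{cd}$ and $U_{dc}$ are at least $\frac12$. One of them is at least $\frac12+\Delta$, because $U_{cd}\ge p_{cd}$ and $U_{dc}\ge U_{kc}\ge p_{kc}$ for every $\rho_k\ne\rho_c$ in the batch. Therefore

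$$1+\Delta\le U_{cd}+U_{dc}=1+2\sqrt{\alpha\ln(t+C)/N_{cd}},$$

which gives $N_{cd}\le m$. $\square$

PROOF OF LEMMA 2. Lemma 3 applies whenever an easy batch compares distinct rankers. Indeed, either one of them beats the other by $\Delta$, or both are uninformative and an informative member of the batch beats $\rho_c$ by $\Delta$.

In the first $\ell_S-1$ steps of the stage, the witness is visited at least $\lfloor(\ell_S-1)/b_S\rfloor\ge\ell_S/b_S-1$ times. Each of these visits makes an early comparison, and the batch allows at most $\binom q2(m+1)$ of those. $\square$

### 5.2 The regret bound

The plan is to find a witness in each stage and add up the bounds of Lemma 2.

PROOF OF THEOREM 1. We work on $E$. After the last stage only $\rho_1$ remains, and no further regret is incurred. Each earlier step costs at most $\max_j\Delta_{1j}$. It therefore suffices to prove

$$\sum_S\ell_S\le4pKm. \tag{2}$$

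This is trivial unless $T>4pKm$. In that case $T>64$, since $pK\ge16$ and $m>8\ln(T+1)>1$. So we may assume $m>8\ln64>33$.

For either choice of $\Delta$, each stage has the following property:

$(*)$ *Either every batch with an informative ranker is easy, or at least $2b_S/3+1$ batches are easy.*

If stage $S$ has no witness, then at some point all its easy batches are singletons while more than $K_S/2$ rankers remain. We check when this can happen.

**$S=1$.** The easy batches initially hold at least $2K/3$ rankers. This follows from A2 in the first case of $(*)$, and from $K<(b_1+1)p$ in the second. Each has at least four rankers, so reducing them to singletons removes at least $\frac34\cdot\frac23K=K/2$ rankers. Hence stage 1 has a witness.

**$S\ge2$.** At the first merge, the $\lceil b_1/2\rceil$ smallest batches have fewer than $p$ rankers each, since otherwise at least $p(b_1+1)/2>K/2$ rankers would remain. Each of them has thus seen an elimination, and every new batch includes one of them. Consequently,

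$$\text{from stage 2 on, every batch always contains an informative ranker.} \tag{3}$$

In the first case of $(*)$, all batches are therefore easy. Reducing them to singletons leaves $b_S\le K_S/2$ rankers, so the stage has a witness.

**Summation.** In stage 1 we have $b_1\le K/p$ and $q\le2p$. In later stages we have $q\le\min(3p/2,K_S)$, so (1) gives

$$b_Sq^2\le\frac{K_S}{p}\,q^2+q^2\le\frac94pK_S+\frac32pK_S=\frac{15}4pK_S. \tag{4}$$

If every stage has a witness, Lemma 2 and $m>33$ yield

$$\sum_S\ell_S\le\left(2+\tfrac{15}8\right)pK(m+1)\le4pKm.$$

For $\Delta=\Delta_{\min}$, the first case of $(*)$ always holds. This proves (2) for that choice, and with it the $\Delta_{\min}$ bound on $R_T$. It also shows that every stage ends, since $4pKm<T$ for large $T$.

**The sharper bound.** Now let $\Delta=\min_S\widehat\Delta_S$, and suppose that some stage $S$ has no witness. By the above, $S\ge2$ and the number of easy batches lies between $2b_S/3+1$ and $b_S-1$. In particular, $b_S\ge6$. The stage ends with more than $\lceil b_S/2\rceil$ singletons, so two of them are merged into a batch of size two. The lower size limit then forces $p=4$. This completes the proof for $p\ge5$.

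For $p=4$, Lemma 5 below shows that each stage without a witness has $\ell_S\le35mb_S$, outside one further event of probability at most $\delta/K$. The total failure probability is then at most $\delta$. There are three kinds of stage:

- Stage 1 has $q\le7$, so Lemma 2 gives $\ell_1\le\frac K4(21m+22)\le5.5Km$.
- A later stage with a witness has $\ell_S\le7.5K_S(m+1)\le10.5K_Sm$, by (4).
- A stage without a witness has $b_S\le\frac65(b_S-1)\le0.3K_S$, so again $\ell_S\le10.5K_Sm$.

The sum is at most $16Km$, which is (2). $\square$

### 5.3 Stages without a witness

**LEMMA 5.** *Let $p=4$. There is an event $E'$ of probability at least $1-\delta/K$ such that the following holds on $E\cap E'$ whenever $m>33$. Every stage $S\ge2$ that ends with at least $2b_S/3+1$ singletons has $\ell_S\le35mb_S$.*

The idea is to apply $(*)$ to the *next* stage. This yields a batch with three rankers to which Lemma 3 applies throughout stage $S$, and the uniform draw cannot avoid them for long.

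PROOF. For $S\ge2$ and $1\le r\le K_S$, consider the $r$-th ranker, if any, that enters stage $S$. Put $X_n=0$ if the $n$-th visit to its batch in that stage takes place and the ranker is available but not drawn. Put $X_n=1$ otherwise. Batches have at most six rankers, so Lemma 4 applies with $\mu=\frac16$. Let $E'$ be the event that its conclusion holds for all these sequences. By (1), there are at most $K$ of them.

*Finding the batch.* Write $b=b_S$ and assume $\ell_S>b$, as otherwise there is nothing to prove. The final step of the stage is then a repeat visit. Since the previous visit, only one pair in that batch has been compared, and its other entries $U_{kl}$ have not decreased. So the final step removes at most one ranker. Before it, more than $K_S/2>2b-2$ rankers remained, so at least $2b-2$ survive the stage.

At most $b/3-1$ batches end as non-singletons. Each of them is merged with a singleton, so each has at most five rankers and they enter different new batches. If $g$ of them have at least four rankers, then

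$$2b-2\le b+2(b/3-1)+2g,\qquad\text{so}\qquad g\ge b/6.$$

By $(*)$ and (3), the number of batches of stage $S+1$ that are not easy is at most $\max(0,\lceil b/2\rceil/3-1)<b/6$. Hence some batch $B$ ends stage $S$ with at least four survivors, among which there is no gap in $(0,\Delta)$.

*Counting its visits.* By (3) and A1, at most one of these survivors is beaten by none of the others. Choose three that are each beaten by a survivor, necessarily by $\Delta$. By Lemma 3, each draw of one of the three in stage $S$ up to time $T$ gives an early comparison. They belong to at most 12 pairs in $B$, so one of the three is drawn at most $4(m+1)$ times.

Let $n$ be the number of visits to $B$ in stage $S$ up to time $T$. Since $\alpha\ln(n+C)\le m/16$, the event $E'$ gives

$$n/6-\sqrt{mn}/4\le4(m+1).$$

For $n\ge34m$, the left side is at least $34m\left(\frac16-\frac1{4\sqrt{34}}\right)>4.2m>4(m+1)$. Thus $n<34m$, and $\ell_S\le b(n+1)\le35mb$. $\square$

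### 5.4 When the prescribed merge is impossible

This subsection is not needed for Theorem 1. If pairing violates the size limits, Algorithm 1 and the subsequent $\widehat\Delta_S$ are undefined. The following rule lets the algorithm continue. Pair the batches as usual, and in each new batch mark one ranker that has eliminated another. Then move unmarked rankers from largest to smallest batches until all sizes differ by at most one.

The argument for (3) shows that each new batch has a ranker to mark, and that (3) is preserved. The upper size limit is also met. If $b_1\le2$, at most $K/2<3p/2$ rankers remain. If $b_1\ge3$, the mean size is at most $K_S/b_S\le K/b_1<4p/3$, and $\lceil4p/3\rceil\le3p/2$.

For $\Delta=\Delta_{\min}$, the proof in §5.2 uses nothing about the merges beyond (1), (3) and the upper size limit. So with this rule the algorithm is defined on every run, and with probability at least $1-\delta$ it satisfies $R_T\le8\alpha pK\ln(T+C)/\Delta_{\min}^2$ for all $T$.

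## 6. CONCLUSION

The $\Delta_{\min}$ bound for mergeRUCB follows from three facts: the upper confidence bounds are valid at all times, an easy batch makes only early comparisons, and some easy batch stays active throughout each stage. The same facts give the sharper bound for $p\ge5$. For $p=4$, a look at the following stage supplies the missing step. It remains to determine which ways of completing the merge rule preserve the sharper bound on every run.

## REFERENCES

[1] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19(3):357–367, 1967.

[2] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7:1079–1105, 2006.

[3] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58(301):13–30, 1963.

[4] C. Li, I. Markov, M. de Rijke, and M. Zoghi. MergeDTS: A method for effective large-scale online ranker evaluation. *ACM Trans. Inf. Syst.*, 2020. arXiv:1812.04412.

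[5] A. Saha and P. Gaillard. Versatile dueling bandits: Best-of-both-world analyses for online learning from preferences. arXiv:2202.06694, 2022.

[6] P. Wang and Y.-X. Ding. Tree-guided identify-then-exploit: A unified framework of best arm identification and regret minimization for dueling bandits. arXiv:2606.01799, 2026.

[7] Y. Yue, J. Broder, R. Kleinberg, and T. Joachims. The K-armed dueling bandits problem. *J. Comput. Syst. Sci.*, 78(5):1538–1556, 2012.

[8] M. Zoghi, S. Whiteson, and M. de Rijke. MergeRUCB: A method for large-scale online ranker evaluation. In *WSDM*, pages 17–26, 2015.

[9] M. Zoghi, S. Whiteson, R. Munos, and M. de Rijke. Relative upper confidence bound for the K-armed dueling bandit problem. In *ICML*, 2014. arXiv:1312.3393.
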